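# Non-Minimax Estimation of Wasserstein-2 Barycenters without a Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein-2 barycenters of continuous measures can be learned by a single minimization over convex potentials. The known error bound for this approach requires a prior measure that dominates the unknown barycenter. We remove this requirement. A new congruence regularizer gives an error bound linear in the excess loss for all inputs with finite second moments, with weaker conditions on the potentials and a smaller constant. Its weight is exponential in the dimension, and we prove that an exponential cost is unavoidable for objectives that only sample the inputs and evaluate the potentials. We then bypass this barrier with a density model of the barycenter. A likelihood term of finite, dimension-free weight turns the saddle point of the min-max-min formulation into an exact global minimum. For compactly supported log-concave inputs, this holds without any regularity of the optimal maps.

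## 1 Introduction

The Wasserstein barycenter (Agueh & Carlier, 2011) averages probability measures by moving their mass. When the measures are continuous and known through samples, the usual approach is to train neural networks that transport each of them to the barycenter.

Most such methods solve a minimax problem or accept a bias from regularization. Korotin et al. (2021) avoided both and bounded the error of the learned maps by the excess of their objective. Their theorem needs a measure that is known in advance to dominate the barycenter. Later work points out the difficulty of choosing this prior (Korotin et al., 2022; Visentin & Cheridito, 2025), and avoids it through adversarial training or penalties that are exact only in a limit.

In this paper, we construct unbiased non-minimax objectives that have error bounds and need no prior. To our knowledge, they are the first with all these properties.

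- Theorem 4.1 obtains the conclusions of the main theorem of Korotin et al. (2021) with the same networks. It needs no prior, no smoothness bound and no absolute continuity.
- Theorem 4.2 shows that every objective of this kind costs $e^{\Omega(D)}$ in dimension $D$. The objective of Theorem 4.1 attains this order.
- Theorems 4.3 and 4.4 remove the exponential cost by learning the density of the barycenter together with the maps.

## 2 Preliminaries

We write $\mathcal P_2(\mathbb R^D)$ for the probability measures with finite second moment and $\|\cdot\|_{\mathbb P}$ for the norm of $L^2(\mathbb P)$. We put $q(y)=\|y\|^2/2$ and denote the convex conjugate of $\phi$ by $\overline\phi$. A function $\phi$ is **$\beta$-strongly convex** if $\phi-\beta q$ is convex, and **$B$-smooth** if $\nabla\phi$ is $B$-Lipschitz.

**Wasserstein-2 distance.** We use the normalization $\mathbb W_2^2(\mathbb P,\mathbb Q)=\min\mathbb E\,q(X-Y)$, where the minimum is over couplings of $X\sim\mathbb P$ and $Y\sim\mathbb Q$. If $\mathbb P$ has a density, the optimal coupling is unique and is given by the gradient of a convex function.

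A convex $\psi:\mathbb R^D\to\mathbb R$ has an Alexandrov Hessian almost everywhere. We use two facts from McCann (1997, §4). First, for every Borel $g\ge0$,

$$\int g(\nabla\psi)\det\nabla^2\psi\,dx\le\int g\,dy.\tag{1}$$

Second, if $\nabla\psi$ pushes a density $p$ to a density $\rho$, then $p=\rho(\nabla\psi)\det\nabla^2\psi$ almost everywhere on $\{p>0\}$.

**Wasserstein-2 barycenter.** Fix $\mathbb P_1,\dots,\mathbb P_N\in\mathcal P_2(\mathbb R^D)$ and positive weights $\alpha_n$ that sum to one. A barycenter $\overline{\mathbb P}$ is a minimizer of $\sum_n\alpha_n\mathbb W_2^2(\mathbb P_n,\cdot)$. Gluing optimal plans gives $X_n\sim\mathbb P_n$ and $Z\sim\overline{\mathbb P}$ such that every pair $(X_n,Z)$ is optimal. For $\bar X=\sum_n\alpha_nX_n$ we have

$$\sum_n\alpha_nq(X_n-Z)=\sum_n\alpha_nq(X_n-\bar X)+q(\bar X-Z).$$

Minimality therefore forces $Z=\bar X$ almost surely. The **optimal multiple correlation** is

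$$C^*=\sum_n\alpha_n\Big[\int q\,d\mathbb P_n-\mathbb W_2^2(\mathbb P_n,\overline{\mathbb P})\Big]=\mathbb E\,q(Z).$$

Convex functions $\phi_n^*:\mathbb R^D\to\mathbb R$ are **optimal potentials** if

$$\sum_n\alpha_n\phi_n^*\le q\ \text{ everywhere},\qquad\sum_n\alpha_n\phi_n^*(Z)=q(Z)\ \text{ and }\ X_n\in\partial\phi_n^*(Z)\ \text{ a.s.}\tag{2}$$

Their conjugates $\psi_n^*$ satisfy $\sum_n\alpha_n\int\psi_n^*\,d\mathbb P_n=C^*$. Potentials with $\sum_n\alpha_n\phi_n=q$ everywhere are called **congruent**.

For inputs with bounded densities, Agueh & Carlier (2011, §3 and Theorem 5.1) prove the following. The barycenter is unique and has a density, optimal potentials exist, and $Z=T_n^*(X_n)$ for the optimal maps $T_n^*$. Conversely, if congruent differentiable convex potentials satisfy $\nabla\phi_n\sharp\mathbb Q=\mathbb P_n$ for all $n$, then they are optimal and $\mathbb Q=\overline{\mathbb P}$.

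## 3 Related Work

**Non-minimax objectives with a prior.** Li et al. (2020) regularize the dual problem with respect to a prior, which biases the solution. Korotin et al. (2021) train potentials $\phi_n$ and maps $T_n$, represented by input convex networks (Amos et al., 2017) and by gradients of such networks. With the **congruence mismatch** $h=\sum_n\alpha_n\phi_n-q$, their objective is $\mathcal M_\lambda+\tau\int h_+\,d\widehat{\mathbb P}$, where

$$\mathcal M_\lambda=\sum_n\alpha_n\int\Big[\langle x,T_n(x)\rangle-\phi_n(T_n(x))+\lambda\|\nabla\phi_n(T_n(x))-x\|^2\Big]d\mathbb P_n(x).$$

Their Theorem 4.2 assumes absolutely continuous inputs, $\beta$-strongly convex and $B$-smooth $\phi_n$, $\lambda>B/(2\beta^2)$, and $\tau\widehat{\mathbb P}\ge\overline{\mathbb P}$. It states that the excess $\Delta$ of the objective over $C^*$ is nonnegative and that

$$\mathbb W_2^2(T_n\sharp\mathbb P_n,\overline{\mathbb P})\le\frac{2\Delta}{\alpha_n}\Big(\frac1{\sqrt\beta}+\frac1{\sqrt{\lambda\beta^2-B/2}}\Big)^2.\tag{3}$$

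**Barycenter solvers without a prior.** Three lines of work are relevant.

- *Adversarial optimization.* Fan et al. (2021) solve a min-max-min problem, and Korotin et al. (2022) run maximin solvers inside a fixed-point iteration. Kolesov et al. (2024) bound the error of a max-min solver by two duality gaps. For unregularized costs, their bound needs a strong convexity that their parametrization does not enforce.
- *Optimization on grids.* Kim et al. (2025) maximize a concave dual with exact $c$-transforms. Their method is designed for dimensions two and three.
- *Likelihood-based optimization.* Usman et al. (2020) and Cho et al. (2022) align measures through a shared density model. Visentin & Cheridito (2025), the closest work to §4.3, add a transport cost to the likelihood loss of a conditional flow. They characterize the barycenter under exact marginal constraints and decrease the weight of the cost during training. Our objective is exact at a fixed weight.

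**Stability of optimal transport.** Delalande & Mérigot (2023) bound the variance of a difference of potentials by a duality gap, and Carlier et al. (2024) apply this to barycenters. We use their inequality in §4.3. Ruan (2026) and Wang & Wang (2026) convert duality gaps into map errors without smoothness. These works study stability, whereas our task is to build a trainable objective that controls the gap.

## 4 Methods

All proofs are given in Appendix B.

### 4.1 Imposing Congruence without a Prior

The role of the prior is to bound $h$ on the barycenter. We obtain such a bound from convexity instead. Since $h+q$ is convex, a large value of $h$ forces a large average of $h$ on a ball. Random probes at all scales around the current prediction detect this ball.

Let $s$ be uniform on $(0,1)$ and let $e$ be an independent uniform unit vector. Define

$$\Gamma(y,r)=h_+(y)+\tau\,\mathbb E_{s,e}\,\frac{\big[h(y+sre)-h_+(y)\big]_+}{s}.$$

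Our first objective keeps $\mathcal M_\lambda$ and changes only the congruence regularizer:

$$\mathcal L_{\rm pot}=\mathcal M_\lambda+\sum_n\int\Big[\alpha_n\Gamma\big(T_n(x),6\|T_n(x)\|\big)+\Gamma\big(0,2\|x\|\big)\Big]d\mathbb P_n(x).\tag{4}$$

**Theorem 4.1.** *Let $\overline{\mathbb P}$ be any barycenter of $\mathbb P_1,\dots,\mathbb P_N\in\mathcal P_2(\mathbb R^D)$. Let $\beta>0$ and*

$$\lambda>\frac1{2\beta},\qquad m=\beta-\frac1{2\lambda},\qquad\tau\ge D\big(1+\sqrt{1+8/m}\,\big)^D.$$

*For all differentiable $\beta$-strongly convex $\phi_n$ and all Borel maps $T_n$, the excess $\Delta=\mathcal L_{\rm pot}-C^*$ satisfies*

$$\sum_n\alpha_n\mathbb W_2^2(T_n\sharp\mathbb P_n,\overline{\mathbb P})\le\frac12\sum_n\alpha_n\mathbb E\|T_n(X_n)-Z\|^2\le\frac{2\Delta}m.\tag{5}$$

*If the $\phi_n$ are also optimal potentials and $T_n=\nabla\overline{\phi_n}$, then $\Delta=0$.*

Given $\beta$, the weights $\lambda$ and $\tau$ can be chosen without any knowledge of the inputs. Since $B\ge\beta$, every $\lambda$ allowed in (3) is allowed here. The constant is also smaller than that of (3), because

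$$\frac1m=\frac1\beta+\frac1{2(\lambda\beta^2-\beta/2)}.$$

The large weight $\tau$ does not multiply the uniform approximation error of the networks. Subtracting $\sup h_+$ from every $\phi_n$ makes the regularizer vanish and raises $\mathcal M_\lambda$ only by $\sup h_+$. The weight does affect the variance of Monte Carlo estimates, and we now show that this cannot be avoided.

### 4.2 Bounding the Cost of Potential-Based Objectives

Let $\mathcal F_{\beta,B}$ be the set of tuples $\phi=(\phi_n)$ of $\beta$-strongly convex, $B$-smooth functions with $\phi_n(0)=0$ and $\nabla\phi_n(0)=0$.

A **$K$-query objective** is $\mathcal L(\phi)=\mathbb E\,\ell$, where $\ell$ is the output of a randomized procedure. The procedure receives $K$ independent samples from each input and makes at most $K$ adaptive queries. A query returns the value and all existing derivatives of one function $\phi_n$ or $\overline{\phi_n}$ at one point. Exact conjugates are thus free, and the minimal value of $\mathcal L$ may depend on the inputs in any way.

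**Theorem 4.2.** *There are absolute constants $\beta,B,R,c,D_0>0$ with the following property. Let $D\ge D_0$, let $N$ be even, and let $\alpha_n=1/N$. Consider inputs with bounded densities, supported in the ball of radius $R$, that have optimal potentials in $\mathcal F_{\beta,B}$. Suppose that a $K$-query objective satisfies $\mathbb E\,\ell^2\le M^2$ and*

$$\mathcal L(\phi)-\mathcal L(\phi^*)\ge\sum_n\alpha_n\mathbb W_2^2\big(\nabla\overline{\phi_n}\sharp\mathbb P_n,\overline{\mathbb P}\big)-\frac12\tag{6}$$

*for all such inputs, all $\phi\in\mathcal F_{\beta,B}$ and all optimal $\phi^*\in\mathcal F_{\beta,B}$. Then $NKM\ge e^{cD}$.*

This order is attained. Take $\lambda=1/\beta$ and the smallest $\tau$ allowed in Theorem 4.1. On $\mathcal F_{\beta,B}$, the mismatch $h$ is Lipschitz on bounded sets with constants independent of $D$. Hence $\frac2m\mathcal L_{\rm pot}$ satisfies (6) with $K=O(N^2)$ and $M=Ne^{O(D)}$.

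The theorem also covers the practical scheme of Korotin et al. (2021, §4.4), in which the prior is a mixture of a standard Gaussian and the current pushforwards. With fixed $\tau$ and $\lambda$, that scheme cannot satisfy (3) in all dimensions.

### 4.3 Replacing Congruence with Likelihood

To bypass Theorem 4.2, we add a normalized density to the model. Let $\Omega$ be either $\mathbb R^D$ or a closed ball centered at the origin, and let the inputs have bounded densities $p_n$ supported in $\Omega$. A **model** consists of

- convex functions $\psi_n:\mathbb R^D\to\mathbb R$, whose gradients are the forward maps;
- Borel backward maps $S_n:\Omega\to\Omega$;
- a probability measure $\mathbb Q$ on $\Omega$ with density $\rho$, extended by zero outside $\Omega$.

As in convex potential flows (Huang et al., 2021), the model assigns to the $n$-th input the likelihood $\hat p_n=\rho(\nabla\psi_n)\det\nabla^2\psi_n$. Our second objective is

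$$\begin{aligned}\mathcal L_{\rm lik}=\int q\,d\mathbb Q&+\sum_n\alpha_n\Big[\int\big(\psi_n(S_n(y))-\langle S_n(y),y\rangle\big)d\mathbb Q(y)-\int\psi_n\,d\mathbb P_n\Big]\\&-\mu\sum_n\alpha_n\int\log\hat p_n\,d\mathbb P_n.\end{aligned}\tag{7}$$

For $\mu=0$, this is the functional of Fan et al. (2021) with the roles of the two marginals exchanged, and it must be *maximized* over $\psi_n$. We show that above a finite threshold for $\mu$ it can be *minimized* over all variables together. The idea of turning a saddle point into a joint minimum by a penalty comes from exact augmented Lagrangians in nonlinear programming (Di Pillo & Grippo, 1979).

In this subsection, the excess is

$$\Delta=\mathcal L_{\rm lik}+C^*+\mu\sum_n\alpha_n\int\log p_n\,d\mathbb P_n.$$

It differs from $\mathcal L_{\rm lik}$ by a constant that does not depend on the model. We call a model **exact** if $\mathbb Q=\overline{\mathbb P}$, $\nabla\psi_n=T_n^*$ holds $\mathbb P_n$-a.e., and $S_n$ is the optimal map from $\overline{\mathbb P}$ to $\mathbb P_n$.

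**Theorem 4.3.** *Let $\Omega$ be the ball of radius $R$. Let $\phi_n^*$ be $\beta$-strongly convex optimal potentials, where $\beta=0$ is allowed. Exact models exist and have $\Delta=0$. For $\mu\ge16R^2$, every model satisfies*

$$\frac\beta2\sum_n\alpha_n\|\nabla\psi_n-T_n^*\|_{\mathbb P_n}^2\le\Delta+\frac{16R^4}\mu.\tag{8}$$

*Assume in addition one of the following conditions.*

1. *We have $\beta>0$, and each input satisfies the Poincaré inequality $\operatorname{Var}_{\mathbb P_n}u\le C_P\|\nabla u\|_{\mathbb P_n}^2$ for locally Lipschitz $u$. In this case put $\kappa=2C_P/\beta$.*
2. *Each $p_n$ is a log-concave function times a function with values in $[1,\Lambda]$. In this case put $\kappa=22\Lambda R^2$.*

*Then for $\mu>4\kappa+32R^2$, every model satisfies*

$$\beta\sum_n\alpha_n\|\nabla\psi_n-T_n^*\|_{\mathbb P_n}^2\le4\Delta,\qquad\sum_n\alpha_n\operatorname{Var}_{\mathbb P_n}(\psi_n-\psi_n^*)\le2\kappa\Delta.\tag{9}$$

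*In particular, exact models minimize (7). Every minimizer has $\mathbb Q=\overline{\mathbb P}$ and $\nabla\psi_n=T_n^*$ $\mathbb P_n$-a.e.*

Neither $D$ nor $N$ appears in these bounds. The networks need no congruence, cycle consistency, strong convexity or smoothness. The bound on the maps is informative when the optimal potentials are strongly convex, which (3) also needs for them to be admissible. Under condition 2, unbiasedness and the bound on the potentials hold without this assumption.

For unbounded supports, we constrain the model instead. We say that $\mathbb Q\in\mathcal P_2(\mathbb R^D)$ satisfies $\mathrm T_2(\kappa)$ if $\mathbb W_2^2(\cdot,\mathbb Q)\le\kappa\,\mathrm{KL}(\cdot\,\|\,\mathbb Q)$. By Talagrand (1996), this holds for every $\sqrt\kappa$-Lipschitz image of the standard Gaussian, so the architecture can enforce it.

**Theorem 4.4.** *Let $\Omega=\mathbb R^D$ and let the optimal potentials be $\beta$-strongly convex with $\beta>0$. Consider a model in which $\mathbb Q$ satisfies $\mathrm T_2(\kappa)$ and each $\psi_n$ is $B^{-1}$-strongly convex with a Lipschitz gradient. For $\mu\ge(B+\beta)\kappa$,*

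$$\beta\sum_n\alpha_n\|\nabla\psi_n-T_n^*\|_{\mathbb P_n}^2\le4\Delta.$$

*If the model is exact, then $\Delta=0$.*

Both theorems also control the recovered barycenter, since $\mathbb W_2^2(\nabla\psi_n\sharp\mathbb P_n,\overline{\mathbb P})\le\frac12\|\nabla\psi_n-T_n^*\|_{\mathbb P_n}^2$. In particular, (8) applies to all inputs considered in Theorem 4.2. For these inputs, $\mathcal L_{\rm lik}/\beta$ reaches the accuracy required in (6) with $\mu$ an absolute constant.

### 4.4 Practical Aspects and Limitations

Both objectives are expectations of explicit expressions, so they have unbiased mini-batch estimates (Appendix A). Objective (7) has no exponentially large weight, but it requires log-determinants and a model with a tractable density.

As in (3), our guarantees concern population objectives, and $\Delta$ contains an unknown additive constant. We do not bound network sizes or sample complexity, and we report no experiments. We also make no claim that gradient descent finds the global minimum. Computing barycenters is NP-hard in general (Altschuler & Boix-Adserà, 2022).

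## Appendix A. The Algorithm

One iteration consists of the following steps.

1. Draw a batch from each $\mathbb P_n$.
2. For (4), draw a pair $(s,e)$ for each occurrence of $\Gamma$. For (7), draw a batch from $\mathbb Q$ by passing noise through its flow.
3. Replace the expectations in the objective with batch averages.
4. Take one descent step in all parameters simultaneously.

## Appendix B. Proofs

### B.1 Proof of Theorem 4.1

**Step 1: the probes bound the mismatch.** We claim that

$$h(z)\le\Gamma(y,r)+\frac m{16}\|z-y\|^2\qquad\text{whenever }r\ge2\|z-y\|.\tag{10}$$

Put $d=\|z-y\|$. The case $d=0$ is clear. For $d>0$, let $\theta=(1+8/m)^{-1/2}$, so that $\theta<1$ and $\theta^2\le m/8$. Let $W$ be uniform in the ball of radius $\theta d$ about $z$. Jensen's inequality for the convex function $h+q$ gives

$$h(z)\le\mathbb E\,h(W)+\frac{\theta^2d^2}2\le h_+(y)+\mathbb E\,F(W)+\frac m{16}d^2,\qquad F=[h-h_+(y)]_+.$$

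Every point $w$ of this ball satisfies $\|w-y\|\le(1+\theta)d\le r$. Let $\omega_D$ be the volume of the unit ball. The density of $W$ is then at most $(1+1/\theta)^D\omega_D^{-1}\|w-y\|^{-D}$. In polar coordinates about $y$,

$$\mathbb E\,F(W)\le D(1+1/\theta)^D\,\mathbb E_e\int_0^rF(y+te)\,\frac{dt}t\le\tau\,\mathbb E_{s,e}\frac{F(y+sre)}s.$$

This proves (10).

**Step 2: choosing the center.** Fix any points $x_1,\dots,x_N$. Put $z=\sum_n\alpha_nx_n$, $y_n=T_n(x_n)$ and $d_n=\|z-y_n\|$.

If $\|z\|\le2\|y_n\|$, then $2d_n\le6\|y_n\|$, and we apply (10) with center $y_n$. Otherwise $\|z\|\le2d_n$. In that case we choose $k$ with $\|x_k\|\ge\|z\|$ and apply (10) with center $0$ and radius $2\|x_k\|$. Since $\Gamma\ge0$, averaging over $n$ gives

$$h(z)\le\sum_n\big[\alpha_n\Gamma(y_n,6\|y_n\|)+\Gamma(0,2\|x_n\|)\big]+\frac m4\sum_n\alpha_nd_n^2.\tag{11}$$

**Step 3: the correlation term.** Strong convexity gives

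$$\phi_n(z)\ge\phi_n(y_n)+\langle\nabla\phi_n(y_n),z-y_n\rangle+\frac\beta2d_n^2.$$

Young's inequality gives

$$\langle\nabla\phi_n(y_n)-x_n,z-y_n\rangle\ge-\lambda\|\nabla\phi_n(y_n)-x_n\|^2-\frac{d_n^2}{4\lambda}.$$

Together they yield

$$\langle x_n,y_n\rangle-\phi_n(y_n)+\lambda\|\nabla\phi_n(y_n)-x_n\|^2\ge\langle x_n,z\rangle-\phi_n(z)+\frac m2d_n^2.\tag{12}$$

The same inequality with $0$ in place of $z$ bounds the left side below by $-\phi_n(0)$. So (4) is well defined in $(-\infty,\infty]$.

We have $\sum_n\alpha_n[\langle x_n,z\rangle-\phi_n(z)]=q(z)-h(z)$. By (11) and (12), the sum of all integrands of (4) is therefore at least

$$q(z)+\frac m4\sum_n\alpha_nd_n^2.$$

Substituting $x_n=X_n$ and taking expectations proves the second inequality in (5). The first holds because $(T_n(X_n),Z)$ is a coupling of $T_n\sharp\mathbb P_n$ and $\overline{\mathbb P}$.

For optimal potentials, $h\le0$, so $\Gamma\equiv0$. Moreover, (2) gives $T_n(X_n)=Z$, $\nabla\phi_n(Z)=X_n$ and $h(Z)=0$. Hence $\mathcal L_{\rm pot}=\mathbb E\,q(Z)=C^*$. ∎

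### B.2 Proof of Theorem 4.2

When two measures sit on the two diagonals of a rectangle, matching along the long sides is stationary but not optimal. Examples of this type appear in Álvarez-Esteban et al. (2016, Example 3.1) and Carlier et al. (2024, Figure 1). We use exponentially many rectangles and hide their short sides in random directions.

We need the cap bound (Ball, 1997, Lemma 2.2). For a uniform unit vector $u\in\mathbb R^k$, a fixed unit vector $v$ and $t\ge0$, it states that $\Pr(\langle u,v\rangle\ge t)\le e^{-kt^2/2}$. All constants below are independent of $D$.

**Step 1: three auxiliary functions.** Put $a=1.1$.

*The function $f$.* Choose a smooth odd $f:\mathbb R\to\mathbb R$ with

$$|f|\le0.7,\qquad|f'|\le a,\qquad|f''|\le0.9,\qquad f(p)=ap\ \text{ for }|p|\le0.01.$$

For instance, let $f'$ be a symmetric mollification, at scale $0.01$, of the trapezoid that equals $a$ on $[-0.02,0.02]$ and falls to zero with slopes $\pm0.9$. Then $\sup f=0.02a+a^2/1.8<0.7$.

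*The function $G$.* Let $\varrho$ be smooth and convex, with $\varrho(x)=|x|$ for $|x|\ge0.05$. The function $\operatorname{smax}(x,x')=\frac12(x+x'+\varrho(x-x'))$ is convex and nondecreasing in each argument. It also commutes with adding the same number to both arguments. Put

$$k(t)=0.45\,(0.9-t)_+^2,\qquad G(p,t)=\operatorname{smax}\big(f(p)-k(t),\,-f(p)-k(-t)\big).$$

Both arguments become convex after adding $0.9\,q(p,t)$, so $G+0.9q$ is convex. For $t\ge0.9$, the first argument exceeds the second by at least $0.45\cdot1.8^2-1.4>0.05$. The case $t\le-0.9$ is symmetric, so

$$G(p,t)=\pm f(p)\quad\text{for }\pm t\ge0.9.$$

It follows that $G$ is bounded and has a bounded Lipschitz gradient.

*The function $g$.* Let $\xi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $r_0$ and $r_\pm$ be the distances from $(p,t)$ to $(0,0)$ and $(\pm a,0)$. Put

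$$g(p,t)=\frac{pt}a\,\xi(\delta\log r_0)-\sum_\pm\frac{(p\mp a)t}a\big[1-\xi(-\delta\log r_\pm)\big].$$

For small $\delta>0$, the three transition regions are disjoint. In each of them, $g$ is a linear function plus $Q\,\xi(\pm\delta\log r)$. Here $r$ is the distance to the corresponding center, and $Q$ is a quadratic form about that center with $\|\nabla^2Q\|=1/a$. The Hessian of this product is $\xi\nabla^2Q+O(\delta)$.

Fix $\delta$ so small that $\|\nabla^2g\|\le0.95$ everywhere. Then $g$ is smooth and compactly supported. For some $\varepsilon\in(0,0.005)$, it equals $\pm t$ within distance $2\varepsilon$ of $(\pm a,0)$.

**Step 2: inputs and potentials.** Write points as $(p,w)\in\mathbb R\times\mathbb R^{D-1}$. Let $L$ be a large constant, $R_0=100L$ and $J=\lfloor e^{(D-1)/16}\rfloor$. Independently for $j=1,\dots,J$, draw

- $c_j$ uniformly on the sphere of radius $R_0$ in $\mathbb R^{D-1}$;
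- a uniform unit vector $e_j\perp c_j$;
- an independent uniform sign $s_j$.

Put $w_j=c_j+s_je_j$ and $t_j(w)=\langle w-c_j,e_j\rangle$. Let $E$ be the event that $\|c_j-c_k\|\ge R_0$ for all $j\ne k$. The cap bound gives $\Pr(E)\ge1-\frac12J^2e^{-(D-1)/8}\ge\frac12$.

Label half of the indices $n$ by $\sigma=+1$ and the others by $\sigma=-1$. Inputs and potentials will depend only on the label. Let $j$ be a uniform index, $s$ a uniform sign, and $U$ uniform in the $\varepsilon$-ball of $\mathbb R^D$, all independent. Define two families of inputs:

$$\mathbb P^0_\sigma=\operatorname{Law}\big((\sigma s_ja,\,c_j+s_je_j)+U\big),\qquad\mathbb P^1_\sigma=\operatorname{Law}\big((\sigma sa,\,c_j+se_j)+U\big).$$

They have bounded densities and are supported in the ball of radius $R=R_0+3$.

Let $\chi(w)=\xi(\|w\|^2/L^2)$. Let $\zeta:\mathbb R\to[-1,1]$ be smooth with $\zeta(t)=\pm1$ for $\pm t\ge0.9$. Define

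$$\begin{aligned}\phi^0_\sigma&=q+\sigma\sum_js_jf(p)\,\chi(w-w_j),\\\phi^1_\sigma&=q+\sigma\sum_jg(p,t_j)\,\chi(w-c_j),\\\tilde\phi_\sigma&=q+\sum_jG(\sigma p,t_j)\,\chi\big(w-c_j-\zeta(t_j)e_j\big).\end{aligned}$$

The $j$-th summands vanish unless $\|w-c_j\|\le2L$. On $E$, these regions are disjoint and avoid the origin. The cutoff factors take values in $[0,1]$, and their gradients and Hessians have norm $O(1/L)$. Hence the Hessians of all three potentials are bounded and are at least $(0.05-O(1/L))I$ almost everywhere. Fix $L$ so large that, on $E$, the three tuples lie in $\mathcal F_{\beta,B}$ with $\beta=1/25$ and an absolute constant $B$.

**Step 3: consequences of (6).** We work on $E$.

The tuple $\phi^0$ is congruent, and $\nabla\phi^0_\sigma$ translates the $\varepsilon$-ball at $(0,w_j)$ by $(\sigma s_ja,0)$. So $\phi^0$ is optimal for $\mathbb P^0$, and the barycenter of $\mathbb P^0$ is uniform on these balls.

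The tuple $\phi^1$ is congruent, and $\nabla\phi^1_\sigma$ translates the $\varepsilon$-ball at $(\pm a,c_j)$ by $(0,\pm\sigma e_j)$. So $\phi^1$ is optimal for $\mathbb P^1$, and the barycenter of $\mathbb P^1$ is uniform on these balls.

The inverse of $\nabla\tilde\phi_\sigma$ sends $\mathbb P^1_\sigma$ into the balls at $(0,c_j\pm e_j)$. The inverse of $\nabla\phi^1_\sigma$ sends $\mathbb P^0_\sigma$ into the balls at $(\pm a,c_j)$. In both cases, the error in $\mathbb W_2^2$ is at least $\frac12(\sqrt{a^2+1}-2\varepsilon)^2>1$. We apply (6) to both cases and add the results, showing the inputs in the notation:

$$\big[\mathcal L(\tilde\phi;\mathbb P^1)-\mathcal L(\phi^0;\mathbb P^0)\big]+\big[\mathcal L(\phi^1;\mathbb P^0)-\mathcal L(\phi^1;\mathbb P^1)\big]\ge1.\tag{13}$$

**Step 4: coupling the four runs.** Use the same internal randomness in all four runs, and the same pair $(j,U)$ for each of the $NK$ samples. For samples from $\mathbb P^1$, take $s=s_j$ at the first occurrence of an index $j$ and a fresh sign at later occurrences.

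Conditionally on $(c_j,e_j)_j$, the runs on $\mathbb P^1$ have the correct laws. Conditionally on $(c_j,e_j,s_j)_j$, so do the runs on $\mathbb P^0$. The samples coincide unless an index repeats, which has probability at most $(NK)^2/J$. When they coincide, the two runs with $\phi^1$ are identical.

It remains to compare the runs $(\phi^0;\mathbb P^0)$ and $(\tilde\phi;\mathbb P^1)$. Attach a point $(p,w)$ to each query of the former. For a query to $\phi^0_\sigma$, this is the query point. For a query to the conjugate at $x$, it is $\nabla\overline{\phi^0_\sigma}(x)$. If $\phi^0_\sigma=\tilde\phi_\sigma$ near the attached point, both tuples give the same answer. For conjugate queries, this holds because the two conjugates then agree near $x$.

The $j$-th summands of $\phi^0_\sigma$ and $\tilde\phi_\sigma$ agree on $\{s_jt_j>0.9\}$, and both vanish on $\{\|w-w_j\|>3L\}$. Also $s_jt_j(w)=1+\langle w-w_j,s_je_j\rangle$. A different answer therefore requires an index $j$ with

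$$\|w-w_j\|\le3L\qquad\text{and}\qquad\langle w-w_j,s_je_j\rangle\le-0.1.\tag{14}$$

Let $E'\supset E$ be the event that the $w_j$ are more than $6L$ apart. It depends only on $(w_j)_j$, and $\phi^0\in\mathcal F_{\beta,B}$ on it. On $E'$, condition on $(w_j,s_j)_j$, on the sampled pairs $(j,U)$ and on the internal randomness. This determines the run $(\phi^0;\mathbb P^0)$. By rotation invariance,

$$s_je_j=\frac{w_j}{R_0^2+1}+\frac{R_0}{\sqrt{R_0^2+1}}\,u_j,$$

where $u_j$ is conditionally uniform on the unit sphere of $w_j^\perp\cong\mathbb R^{D-2}$.

The first term contributes at most $3L/R_0=0.03$ in absolute value to the inner product in (14). So (14) forces $\langle w-w_j,u_j\rangle\le-0.07$. At most one $j$ satisfies the first condition in (14). By the cap bound, each query satisfies (14) with conditional probability at most $e^{-c_1(D-2)}$, where $c_1=\frac12\big(0.07/(3L)\big)^2$.

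Thus, for each bracket in (13), the probability that $E$ holds and the two runs differ is at most

$$\eta=\frac{(NK)^2}J+Ke^{-c_1(D-2)}.$$

Multiply (13) by $\mathbf 1_E$ and take expectations. By the Cauchy–Schwarz inequality, each bracket contributes at most $2M\sqrt\eta$. Hence $\frac12\le4M\sqrt\eta$, which gives $NKM\ge e^{cD}$ for an absolute $c>0$ and all large $D$. ∎

### B.3 Proof of Theorem 4.3

We drop the index $n$ when treating a single input. Note that (2) forces $\beta\le1$, and that $Z\in\Omega$ almost surely.

**Step 1: Lipschitz versions of the optimal potentials.** Define

$$\hat\phi(y)=\sup\Big\{\phi^*(z)+\langle x,y-z\rangle+\frac\beta2\|y-z\|^2:\ x,z\in\Omega,\ x\in\partial\phi^*(z)\Big\}.$$

Then $\hat\phi\le\phi^*$, and $\hat\phi$ is $3R$-Lipschitz on $\Omega$. For $\mathbb P$-a.e. $x$, the pair $(x,T^*(x))$ is admissible in the supremum. Hence

$$\psi^*(x)+\hat\phi(y)-\langle x,y\rangle\ge\frac\beta2\|y-T^*(x)\|^2\quad\text{for all }y,\tag{15}$$

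and the left side vanishes at $y=T^*(x)$.

The finite convex function $x\mapsto\max_{y\in\Omega}[\langle x,y\rangle-\hat\phi(y)]$ therefore has gradient $T^*$ $\mathbb P$-a.e. So exact models exist. In an exact model, $S_n(Z)=X_n$ almost surely, and $\hat p_n=p_n$ holds $\mathbb P_n$-a.e. by McCann's formula. The first line of (7) then equals $\mathbb E\,q(Z)-\sum_n\alpha_n\mathbb E\langle X_n,Z\rangle=-C^*$, and so $\Delta=0$.

**Step 2: decomposing the excess.** Take any model, and put $T=\nabla\psi$ and $I=\int\log(p/\hat p)\,d\mathbb P$. By (1),

$$\int g(T)\,\hat p\,dx\le\int g\,d\mathbb Q\qquad\text{for all Borel }g\ge0.\tag{16}$$

In particular $\int\hat p\,dx\le1$. So $I\in[0,\infty]$, and $I=0$ only if $\hat p=p$ almost everywhere. We may assume $I<\infty$, since otherwise $\Delta=\infty$. Then $T(x)\in\Omega$ for $\mathbb P$-a.e. $x$.

Define

$$\phi(y)=\max_{x\in\Omega}[\langle x,y\rangle-\psi(x)],\qquad u=\psi^*-\psi,\qquad v=\phi-\hat\phi,$$

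$$\gamma(x)=\psi^*(x)+\hat\phi(T(x))-\langle x,T(x)\rangle,\qquad\mathcal G=\int\gamma\,d\mathbb P.$$

Since $\phi(T(x))=\langle x,T(x)\rangle-\psi(x)$, we have $v\circ T=u-\gamma$ $\mathbb P$-a.e. Both $v$ and the left side of (15) are $4R$-Lipschitz in $y\in\Omega$. Therefore

$$\sup_\Omega v-\inf_\Omega v\le8R^2,\qquad0\le\gamma\le8R^2,\qquad\mathcal G\ge\frac\beta2\|T-T^*\|_{\mathbb P}^2.\tag{17}$$

We now use three facts: $\psi(S(y))-\langle S(y),y\rangle\ge-\phi(y)$, $q\ge\sum_n\alpha_n\hat\phi_n$, and $C^*=\sum_n\alpha_n\int\psi_n^*\,d\mathbb P_n$. They give

$$\Delta\ge\sum_n\alpha_n\Big[\int u_n\,d\mathbb P_n-\int v_n\,d\mathbb Q+\mu I_n\Big].\tag{18}$$

**Step 3: using the likelihood.** Put

$$\bar v=\int v\circ T\,d\mathbb P=\int u\,d\mathbb P-\mathcal G,\qquad w=\frac{v-\bar v}\mu.$$

For $\mu\ge16R^2$, (17) gives $|w|\le\frac12$ on $\Omega$. Integrate the inequality $\log t\le t-1$ at $t=(1-w(T))\hat p/p$ against $\mathbb P$, and apply (16) with $g=(1-w)\mathbf 1_\Omega$:

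$$-I+\int\log(1-w(T))\,d\mathbb P\le-\int w\,d\mathbb Q.$$

We have $\log(1-w)\ge-w-w^2$ for $|w|\le\frac12$, and $\int w(T)\,d\mathbb P=0$. Hence

$$\mu I\ge\int v\,d\mathbb Q-\bar v-\frac1\mu\operatorname{Var}_{\mathbb P}(v\circ T).$$

Substituting this into (18) yields the key estimate

$$\Delta\ge\sum_n\alpha_n\Big[\mathcal G_n-\frac1\mu\operatorname{Var}_{\mathbb P_n}(v_n\circ T_n)\Big].\tag{19}$$

By (17), each variance is at most $(8R^2)^2/4=16R^4$. This proves (8).

**Step 4: bounding the variance by the gap.** We show that either condition of the theorem implies

$$\operatorname{Var}_{\mathbb P}u\le\kappa\,\mathcal G.\tag{20}$$

Under condition 1, this follows from $\nabla u=T^*-T$, the Poincaré inequality and (17).

Under condition 2, (20) is a form of the inequality of Delalande & Mérigot (2023). We include a proof to obtain an explicit constant, using a log-concavity argument in the spirit of Delalande (2022). Write $p=\pi b$, where $\pi$ is log-concave and $1\le b\le\Lambda$. For $t\in[0,1]$, let

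$$\Psi_t(x)=\max_{y\in\Omega}\big[\langle x,y\rangle-\phi(y)+tv(y)\big].$$

This function is jointly convex in $(t,x)$ and $R$-Lipschitz in $x$. The following hold $\mathbb P$-a.e.:

$$\Psi_0=\psi,\qquad\Psi_1=\psi^*,\qquad\Psi_t\ge\Psi_0+t\,v\circ T.$$

Put $\epsilon=4R^2$, and let $\nu$ be the probability measure with density proportional to $e^{-\Psi_0/\epsilon}\pi$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $A(t)=\log\int e^{-\Psi_t/\epsilon}\pi\,dx$ is concave. For $0<t\le1$, it follows that

$$\log\mathbb E_\nu e^{-u/\epsilon}=A(1)-A(0)\le\frac{A(t)-A(0)}t\le\frac1t\log\mathbb E_\nu e^{-t\,v\circ T/\epsilon}.$$

As $t\to0$, the right side tends to $-\mathbb E_\nu(u-\gamma)/\epsilon$. With $V=(u-\mathbb E_\nu u)/\epsilon$, we obtain

$$\log\mathbb E_\nu e^{-V}\le\mathbb E_\nu\gamma/\epsilon.$$

Since $\Psi_1-\Psi_0$ is $2R$-Lipschitz, $|V|\le1$. On this range, $e^{-V}\ge1-V+V^2/e$. Also $\log(1+x/e)\ge0.31x$ for $x\in[0,1]$. Thus

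$$\operatorname{Var}_\nu u\le13R^2\,\mathbb E_\nu\gamma.$$

The ratio of the supremum of $d\nu/d\mathbb P$ to its infimum is at most $\Lambda\sqrt e$. Changing measure on both sides gives (20), because $13\sqrt e<22$.

**Step 5: conclusion.** By (17) and (20),

$$\operatorname{Var}_{\mathbb P}(v\circ T)\le2\operatorname{Var}_{\mathbb P}u+2\int\gamma^2\,d\mathbb P\le(2\kappa+16R^2)\,\mathcal G.$$

Apply (19) with the weight $\mu_0=4\kappa+32R^2$, and add the remaining part of the likelihood term:

$$\Delta\ge\sum_n\alpha_n\Big[\frac12\mathcal G_n+(\mu-\mu_0)I_n\Big].$$

Together with (17) and (20), this gives (9).

Suppose that $\Delta=0$. Then every $I_n$ vanishes and every $u_n$ is $\mathbb P_n$-a.e. constant. So $\psi_n$ differs from the convex function of Step 1 by a constant $\mathbb P_n$-a.e. The gradient of a locally Lipschitz function vanishes almost everywhere on a level set, which gives $\nabla\psi_n=T_n^*$ $\mathbb P_n$-a.e. Finally, $\hat p_n=p_n$ and (16) give $\overline{\mathbb P}\le\mathbb Q$. Both are probability measures, so they are equal. ∎

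### B.4 Proof of Theorem 4.4

The computation for exact models is the same as in Step 1 of §B.3.

For the bound, put $T=\nabla\psi$, $\phi=\overline\psi$, $u=\psi^*-\psi$ and $v=\phi-\phi^*$. The potential $\phi$ is $B$-smooth. The functions $\psi$, $\phi$ and $\psi^*$ have Lipschitz gradients, and (2) bounds the growth of $\phi^*$. So all four grow at most quadratically, and (18) holds by the same argument as before.

Since $T$ is bi-Lipschitz, $I=\mathrm{KL}(T\sharp\mathbb P\,\|\,\mathbb Q)$. Couple $X\sim\mathbb P$ and $Y\sim\mathbb Q$ so that the pair $(T(X),Y)$ is optimal. Then $\mathrm T_2(\kappa)$ gives

$$\mu I\ge\frac{B+\beta}2\,\mathbb E\|Y-T(X)\|^2.$$

Next we use the standard bounds on Fenchel–Young gaps, as in Chewi et al. (2020) and Manole et al. (2024). Strong convexity of $\phi^*$ and smoothness of $\phi$ give

$$\begin{aligned}u(X)-v(Y)&=\big[\psi^*(X)+\phi^*(Y)-\langle X,Y\rangle\big]-\big[\psi(X)+\phi(Y)-\langle X,Y\rangle\big]\\&\ge\frac\beta2\|Y-T^*(X)\|^2-\frac B2\|Y-T(X)\|^2.\end{aligned}$$

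Each bracket in (18) is therefore at least

$$\frac\beta2\,\mathbb E\big[\|Y-T^*(X)\|^2+\|Y-T(X)\|^2\big]\ge\frac\beta4\|T-T^*\|_{\mathbb P}^2.$$

Summing with the weights $\alpha_n$ completes the proof. ∎
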